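# Line Depth as a Width Parameter: What WL Counts on Iterated Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated line graph transformation allows the 3-dimensional Weisfeiler–Leman (WL) test to distinguish any two non-isomorphic graphs at some depth. We determine, to within one transformation, what a given depth detects. The *cluster width* $\lambda_k(F)$ is the least $r$ such that $F$ can be arranged along a graph of treewidth at most $k-1$ in pieces that each lie in a connected set of at most $r$ vertices. Let $k\ge3$ and $r\ge7$. On all finite simple graphs, $k$-WL through depth $r$ determines the homomorphism counts of all patterns with $\lambda_k\le r$, and is determined by the counts of the patterns with $\lambda_k\le r+1$. We also bound the depth needed for each individual pattern, with no restriction on degrees. For fixed $k\ge3$, a pattern of cluster width $\lambda$ needs depth at most $\max\{7,\lambda\}$, and depth $\Omega(\lambda/\log^2\lambda)$ as $\lambda$ grows. The lower bound rests on an approximate duality theorem for cops that occupy connected sets. As a consequence, on graphs of bounded degree, every local transformation followed by $k$-WL is subsumed by $k$-WL through a fixed line depth.

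## 1 Introduction

Homomorphism counts give a precise measure of the expressive power of graph neural networks (Zhang et al., 2024). For the WL hierarchy, this measure is known exactly. Two graphs agree under $k$-WL if and only if they have equal homomorphism counts from all patterns of treewidth at most $k-1$ (Dvořák, 2010; Dell et al., 2018). No other pattern has its count determined (Neuen, 2024). Treewidth therefore tells us which dimension a counting task requires.

Line graph transformation provides a second hierarchy, in which the dimension stays fixed. Yang (2026) shows that one transformation strengthens 3-WL on connected graphs other than the triangle and the claw. Kunisky & Sawczuk (2026) find the root dimension needed to simulate WL after one transformation. Anonymous (2027) proves that 3-WL separates every non-isomorphic pair at some depth, and that depth $r$ is no stronger than $3(r+1)$-WL on the root. These results do not say what a general depth $r$ can compute, or which depth a task requires.

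We answer both questions with one width parameter. A vertex of $L^r(G)$ describes a small connected part of $G$. We show that $k$-WL can read this description, so that each of its $k$ variables acts as a connected tuple of root vertices. The corresponding patterns have the shape of a graph of treewidth $k-1$, with small clusters in place of vertices. Related characterizations are known for hypertree width (Aivasiliotis et al., 2026).

The harder step is to show that a pattern of large width cannot be counted at small depth. For treewidth, this follows from the duality theorem of Seymour & Thomas (1993). Exact duality can fail when cops occupy larger sets. It fails for marshals (Adler, 2004), and Hamann & Weißauer (2016) disproved the version that Diestel & Müller (2018) conjectured for connected treewidth. An approximation that increases the number of cops would not help us, because that number is the WL dimension. We prove a duality that keeps the number of cops and, for fixed $k$, loses only a polylogarithmic factor in their size.

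**Contributions.**

1. For $k\ge3$ and $r\ge7$, we place $k$-WL through depth $r$ between two consecutive levels of a hierarchy of homomorphism counts (Section 3.1).
2. For fixed $k\ge3$, we determine the depth needed for any homomorphism, subgraph or induced subgraph count, up to a polylogarithmic factor and an additive constant (Section 3.2).
3. On graphs of bounded degree, we show that line iteration subsumes all local transformations, and we bound the identification depth of a connected graph in terms of its width (Section 4).

## 2 Background and Notation

Graphs are finite, simple and undirected. A vertex set is *connected* if it induces a nonempty connected subgraph. We write $N(X)$ and $N[X]$ for open and closed neighborhoods, $\operatorname{tw}$ for treewidth, and $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. An *adhesion set* of a tree decomposition is the intersection of two adjacent bags.

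**Line depth.** The vertices of $L(G)$ are the edges of $G$, and two are adjacent when they meet. Its iterates are $L^r(G)$, with $L^0(G)=G$.

**Weisfeiler–Leman signatures.** We use the oblivious convention. Thus $k$-WL equivalence, written $\equiv_k$, is equivalence in the counting logic $\mathrm C^k$ with $k$ variables (Cai et al., 1992). Throughout, $k\ge3$. Let $S^k_{\le r}(G)$ list the stable $k$-WL signatures of $G,L(G),\dots,L^r(G)$. For invariants $S,T$, we write $S\preceq T$, and say that $T$ *determines* $S$, if $T(G)=T(H)$ implies $S(G)=S(H)$ for all graphs $G,H$.

**Cluster width.** An *$r$-cluster* of $F$ is a nonempty subset of a connected set of at most $r$ vertices. A *$(k,r)$-model* of $F$ consists of a graph $P$ with $\operatorname{tw}(P)\le k-1$ and an $r$-cluster $B_p$ of $F$ for each $p\in V(P)$, such that:

- **(M1)** for each vertex $v$ of $F$, the set $R_v=\{p:v\in B_p\}$ is connected in $P$;
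- **(M2)** for each edge $uv$ of $F$, the sets $R_u$ and $R_v$ *touch*, meaning that they intersect or are joined by an edge.

The *cluster width* $\lambda_k(F)$ is the least $r\ge1$ for which such a model exists. Models are a variant of the graph-decompositions used in coarse graph theory (Albrechtsen et al., 2024), with pieces measured by connected size instead of radius.

We have $\lambda_k(F)=1$ exactly when $\operatorname{tw}(F)\le k-1$. Replacing each $p$ by $B_p$ in a tree decomposition of $P$ gives

$$\operatorname{tw}(F)+1\le k\,\lambda_k(F).\tag{1}$$

Let $\operatorname{Hom}^k_r(G)$ list $\hom(F,G)$ for all $F$ with $\lambda_k(F)\le r$.

## 3 Line Depth and Cluster Width

### 3.1 The patterns seen at a given depth

**Theorem 1 (Homomorphism characterization).** *For $k\ge3$ and $r\ge7$, on all finite simple graphs,*

$$\operatorname{Hom}^k_r\ \preceq\ S^k_{\le r}\ \preceq\ \operatorname{Hom}^k_{r+1}.$$

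*The first relation needs only the signatures at depths $0$ and $r$. The second holds for every $r\ge0$.*

*Proof idea.* The invariant $\operatorname{Hom}^k_r$ is equivalent to $k$-WL on connected $r$-tuples (Appendix B.1). A vertex of $L^r(G)$ can be coded by a connected $(r+1)$-tuple, which gives the second relation. For the first, we recover every second earlier iterate inside $L^r(G)$ using three variables. We then find enough vertices whose ancestors can be put in a definable order. These vertices represent all connected $r$-tuples (Appendices B.2–B.4). □

### 3.2 How deep must we go to count one pattern?

Theorem 1 leaves open whether the counts of narrow patterns determine the count of a much wider one. We now exclude this.

A *motif parameter* is a nonempty finite sum $f=\sum_F\alpha_F\hom(F,\cdot)$ over pairwise non-isomorphic graphs, with all $\alpha_F\ne0$. Subgraph and induced subgraph counts have this form (Curticapean et al., 2017). Let $\lambda_k(f)$ be the largest cluster width in the sum. Let $d_k(f)$ be the least $r$ such that $S^k_{\le r}$ determines $f$. For a single homomorphism count, we write $d_k(F)$.

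**Theorem 2 (Depth of a counting task).** *There is an absolute constant $C$ such that, for every $k\ge3$ and every motif parameter $f$, the depth $d=d_k(f)$ satisfies*

$$d\le\max\{7,\lambda_k(f)\},\qquad \lambda_k(f)\le Ck^3(d+1)\log^2\big(k(d+1)\big).$$

The second inequality comes from an obstruction to small width. An *$r$-cop* is the empty set or a connected set of at most $r$ vertices. For $r$-cops $X_1,\dots,X_k$, write

$$Y=\bigcup_jX_j,\qquad Y_i=\bigcup_{j\ne i}X_j.$$

A *$(k,r)$-haven* in $F$ assigns to each union $X$ of $k-1$ such cops a component $h(X)$ of $F-X$. It must satisfy $\bigcap_ih(Y_i)\ne\varnothing$ for all choices of $X_1,\dots,X_k$. A robber in this intersection can escape whichever cop moves next.

**Theorem 3 (Approximate duality).** *Let $k\ge3$ and $r\ge1$. If $F$ has a $(k,r)$-haven, then $\lambda_k(F)>r$ and $d_k(F)\ge r$. If it has none, then $\lambda_k(F)\le Ck^3r\log^2(kr)$.*

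*Proof idea.* A haven gives two Cai–Fürer–Immerman graphs that agree on $\operatorname{Hom}^k_r$ but have different counts of $F$ (Appendix B.5).

For the converse, we take random partitions of $F$ into connected parts at several scales. The cost of a vertex set is the average number of parts it meets. Because the parts are connected, this cost satisfies the uncrossing inequality needed for duality (Appendix B.6). A union of $m\le k$ cops costs less than $m+1$. Conversely, a set of cost less than $m+1$ lies in $m$ small connected sets. Rounding therefore preserves the number of cops (Appendix B.7). □

### 3.3 Examples

**Cliques.** We have $\lambda_k(K_n)=\lceil n/k\rceil$, and $K_n$ has a $(k,r)$-haven whenever $kr<n$. Hence

$$\lceil n/k\rceil-1\le d_k(K_n)\le\max\{7,\lceil n/k\rceil\}.$$

**Large patterns at small depth.** The copies of $C_m$ in the torus $C_n\square C_m$ form a $(3,m)$-model over $C_n$. Thus 3-WL counts homomorphisms from this torus at depth $\max\{7,m\}$, for every $n$.

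**Small treewidth at large depth.** Take $\ell$ disjoint paths of length $2\ell$. Add three hubs, joined respectively to all first, all middle and all last vertices. This graph has treewidth at most four, and contracting the three stars at the hubs makes it series-parallel.

Suppose $3r<\ell$. Two $r$-cops miss some hub, so all paths they miss lie in one component. Three $r$-cops still miss some path. These components form a haven, so $d_3\ge\lfloor(\ell-1)/3\rfloor$.

## 4 Consequences for Graph Encoders

The adapter of Anonymous (2027) applies a 3-WL-equivalent model family to $G$ and $L^r(G)$, and has the distinguishing power of $S^3_{\le r}$. Theorems 1 and 2 therefore apply to it. The next three statements are proved in Appendix B.8.

**Corollary 4 (Depth and dimension).** *For $k\ge3$ and $r\ge7$, the least root WL dimension that determines $S^k_{\le r}$ lies between $kr$ and $k(r+1)$.*

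Call a graph transformation $\Phi$ *$\rho$-local* if it has the following form.

- Vertices of $\Phi(G)$ are classes of codes $(\tau,x)$. Here $\tau$ comes from a fixed finite set, and $x$ is a nonempty tuple of distinct vertices within distance $\rho$ of its first entry.
- Validity, equality, colors and adjacency of codes depend only on their tags and on the isomorphism type of the subgraph induced within distance $\rho$ of their entries, with the entries marked.

Examples include subdivisions, fixed graph powers, clique liftings and disjoint unions of ego-networks of fixed radius.

**Corollary 5 (Local transformations).** *Let $\Phi$ be $\rho$-local, let $k\ge3$, and put $r=\max\{7,(\Delta+1)^{2\rho}\}$. If $G,H$ have maximum degree at most $\Delta$ and $S^k_{\le r}(G)=S^k_{\le r}(H)$, then $\Phi(G)\equiv_k\Phi(H)$.*

**Corollary 6 (Identification).** *Let $k\ge3$ and let $G$ be connected with maximum degree $\Delta$. For $r=\max\{7,(\Delta+1)\lambda_k(G)\}$, the signature $S^k_{\le r}$ distinguishes $G$ from every non-isomorphic graph.*

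## 5 Discussion and Conclusion

Cluster width governs line depth much as treewidth governs WL dimension. The dimension sets the number of clusters held at once, and the depth sets their size.

Two gaps remain. Theorem 1 leaves one step between its bounds, and its first relation is proved only for $r\ge7$. We also do not know whether the logarithmic factors in Theorem 2 are necessary. All results concern exact refinement on uncolored inputs, and give no bound on the size of a network that realizes it.

## References

I. Adler. Marshals, monotone marshals, and hypertree-width. *Journal of Graph Theory*, 47, 2004.

P. Aivasiliotis, H. Chen, A. Göbel, M. Lanzinger, M. Roth, and M. Schneider. Homomorphism indistinguishability beyond graphs: Relational Weisfeiler–Leman and hypertree width. arXiv:2607.07934, 2026.

S. Albrechtsen, R. W. Jacobs, P. Knappe, and P. Wollan. A characterisation of graphs quasi-isometric to $K_4$-minor-free graphs. arXiv:2408.15335, 2024.

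Anonymous. 3-WL in depth: Universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2027.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

A. Dawar, T. Jakl, and L. Reggio. Lovász-type theorems and game comonads. *LICS*, 2021.

H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

R. Diestel and M. Müller. Connected tree-width. *Combinatorica*, 38, 2018.

R. Diestel and S. Oum. Tangle-tree duality: in graphs, matroids and beyond. *Combinatorica*, 39, 2019.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64, 2010.

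A. Filtser, T. Friedrich, D. Issac, N. Kumar, H. Le, N. Mallek, and Z. Zeif. Optimal padded decomposition for bounded treewidth graphs. arXiv:2407.12230, 2024.

M. Hamann and D. Weißauer. Bounding connected tree-width. *SIAM Journal on Discrete Mathematics*, 30, 2016.

L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

D. Kunisky and H. Sawczuk. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

F. Mazoit. A simple proof of the tree-width duality theorem. Preprint, 2013.

D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*, 2024.

M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997.

D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

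T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *Information and Computation*, 2024.

P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B*, 58, 1993.

A. C. M. van Rooij and H. S. Wilf. The interchange graph of a finite graph. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

F. Yang. On the expressive power of implicit line-graph higher-order Weisfeiler–Leman. arXiv:2609.16412, 2026.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, and L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Mathematical Background and Proof Roadmap

Appendices B.1–B.4 prove Theorem 1. Appendices B.5–B.7 prove Theorem 3. Appendix B.8 deduces the remaining statements.

### A.1 Cited results

Structures are finite and have unary and binary relations. The treewidth of a structure is that of its underlying graph.

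**(R1)** Two structures are $\equiv_k$-equivalent exactly when Duplicator wins the bijective $k$-pebble game (Hella, 1996). In each round Spoiler lifts a pebble pair, Duplicator chooses a bijection, and Spoiler places the pair on an element and its image. Duplicator must keep the pebbled map a partial isomorphism.

**(R2)** Two structures are $\equiv_k$-equivalent exactly when they have equal homomorphism counts from all structures of treewidth at most $k-1$ (Dvořák, 2010; Dawar et al., 2021).

**(R3)** The functions $\hom(F,\cdot)$ for pairwise non-isomorphic graphs $F$ are linearly independent (Lovász, 2012).

**(R4)** If $\operatorname{tw}(F)\le w$, there is $\eta=O(\log(w+2))$ with the following property. For each integer $j\ge0$, there is a random partition of $V(F)$ into connected parts such that:

- vertices in one part have distance less than $2^j$ in $F$;
- each edge joins different parts with probability at most $\eta2^{-j}$.

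This follows from the padded decompositions of Filtser et al. (2024, Theorem 2). Splitting their parts into components cuts no further edge.

### A.2 Derived structures

We say that $\mathbf B$ is *derived* from $\mathbf A$ if its elements are classes of valid codes $(\tau,a)$, where $a\in\mathbf A$ and $\tau$ lies in a finite tag set. For each choice of tags, $\mathrm C^3$ formulas must define validity, equivalence of codes and the relations of $\mathbf B$. When two structures are compared, the same formulas are used for both. They may depend on a common bound on the sizes.

The next lemma is a form of the interpretation lemma (Otto, 1997).

**Lemma 7.** *For $k\ge3$, derivation preserves $\equiv_k$.*

*Proof.* Translate each $\mathrm C^k$ formula inductively, once for each assignment of tags to its free variables. Atoms are replaced by their defining formulas. The number of classes satisfying a formula is $\sum_{\tau,s}n_{\tau,s}/s$, where $n_{\tau,s}$ counts the satisfying valid codes with tag $\tau$ and class size $s$. Class sizes are definable. A counting quantifier therefore becomes a finite Boolean combination of counting quantifiers on the same variable. □

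Below, *definable* means definable in $\mathrm C^3$. Definable binary relations are closed under composition. Distances and numbers of common neighbors are definable.

## B Proofs of the Main Results

### B.1 Connected tuples and homomorphism counts

Let $\mathbf K_r(G)$ be the structure whose elements are the tuples in $V(G)^r$ with a connected set of entries. For all $i,j\le r$, it has the binary relations $x_i=y_j$ and $x_i\sim y_j$.

Define $\mathbf K_r^+(G)$ in the same way from the tuples whose entries form an $r$-cluster. It is derived from $\mathbf K_r(G)$, using maps $[r]\to[r]$ as tags to select entries.

**Proposition 8.** *$\mathbf K_r(G)\equiv_k\mathbf K_r(H)$ if and only if $\operatorname{Hom}^k_r(G)=\operatorname{Hom}^k_r(H)$.*

*Proof.* Take a $(k,r)$-model of $F$, and list each $B_p$ as an $r$-tuple $b^p$, repeating entries if necessary. Define a structure $\mathbf P$ on $V(P)$. Whenever $p=q$ or $pq\in E(P)$, put $(p,q)$ in exactly the relations satisfied by $(b^p,b^q)$.

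A homomorphism $F\to G$ maps $r$-clusters to $r$-clusters, and so gives a homomorphism $\mathbf P\to\mathbf K_r^+(G)$. Conversely, a homomorphism from $\mathbf P$ gives each vertex of $F$ a single image by (M1), and this map preserves edges by (M2). Thus

$$\hom(F,G)=\hom(\mathbf P,\mathbf K_r^+(G)).$$

Lemma 7 and (R2) prove the forward implication.

For the converse, let $\mathbf P$ be any structure of treewidth at most $k-1$. A homomorphism $\mathbf P\to\mathbf K_r(G)$ assigns vertices of $G$ to variables $(p,i)$. It must satisfy the equalities and adjacencies prescribed by $\mathbf P$, and each tuple must be connected.

A tuple is connected exactly when it satisfies some *tree condition*: a spanning tree on $[r]$ whose edges each prescribe an equality or an adjacency. Apply inclusion–exclusion at each $p$. This expresses $\hom(\mathbf P,\mathbf K_r(G))$ as a linear combination of solution counts, with coefficients independent of $G$. Each system consists of the constraints of $\mathbf P$ and at least one tree condition for each $p$.

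In such a system, identify the variables forced to be equal, and regard adjacency constraints as edges. If a loop appears, there are no solutions. Otherwise the solutions are the homomorphisms from a graph $F$. The classes of $(p,1),\dots,(p,r)$ form a connected set $B_p$. Every constraint involves equal or adjacent elements of $\mathbf P$, so (M1) and (M2) hold. Hence $\lambda_k(F)\le r$, and (R2) completes the proof. □

### B.2 Recovering earlier iterates

Call $G$ *ordinary* if it is connected, has at least six vertices, and is neither a path nor a cycle. Fix such a graph and write $G_j=L^j(G)$. Every $G_j$ is connected, has at least five vertices, and has a vertex of degree at least three. For $j\ge1$, it is claw-free.

Call a triangle *light* if its three vertices have degree at most three.

**Lemma 9.** *For $j\ge3$, the graph $G_j$ has no light triangle.*

*Proof.* A light triangle consists of three edges of $G_{j-1}$, each with endpoint degrees summing to at most five. If these edges form a triangle, two of its vertices have degree two. If they form a star, its three outer vertices have degree at most two, and two of them are adjacent by claw-freeness. In both cases $G_{j-1}$ has a triangle with two vertices of degree two.

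This gives three pairwise meeting edges of $G_{j-2}$, two of which have degree sum four. If they form a star, these two end in leaves, and the star is a claw. If they form a triangle, then $G_{j-2}=K_3$. Both are impossible. □

A vertex $a$ of $L^2(Z)$ is a *wedge*, that is, a path with two edges in $Z$. Call its middle vertex the *center* $\kappa(a)$, and its ends the *arms*. Distinct wedges are adjacent when they share an edge. They are *concentric* if they have the same center.

**Lemma 10.** *Let $Z=G_j$ with $j\ge3$. The relation $\kappa(a)=\kappa(b)$ is definable in $L^2(Z)$.*

*Proof.* For large degrees, we use the relation of Anonymous (2027, Lemma 18). Call distinct nonadjacent wedges *opposite* if they have four common neighbors. This says that their four edges are distinct and meet pairwise, and hence share a vertex. So $a$ has an opposite wedge exactly when its center has degree at least four. In that case, $\kappa(b)=\kappa(a)$ exactly when one of the following holds:

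- $b=a$;
- $b$ is opposite to $a$;
- $b$ is adjacent both to $a$ and to a wedge opposite to $a$.

Call the remaining wedges *low*. Let $t(a,b)$ count common neighbors. Call a triangle $a,b,c$ of low wedges *balanced* if

$$\deg(a)=t(a,b)+t(a,c),$$

and the corresponding equations hold for $b$ and $c$. Let $m$ count the wedges adjacent to all three. Let $p(a)$ count the other wedges adjacent to $a$ but to neither $b$ nor $c$. Then $\deg(a)-t(a,b)-t(a,c)=p(a)-m$. So the triangle is balanced exactly when $p(a)=p(b)=p(c)=m$.

There are two kinds of triangles.

*First kind: $a,b,c$ are the three pairs from three edges of $Z$.* Every other wedge is adjacent to zero or two of them, so the triangle is balanced. The three edges cannot form a triangle, since it would be light. Thus $a,b,c$ are the three wedges at a vertex of degree three.

*Second kind: $a,b,c$ contain one edge $uv$.* Since they are low, we may assume that $a,b$ have center $v$ and other arms $v_1,v_2$, while $c$ has center $u$ and other arm $u_1$. Then $\deg v=3$, $m=\deg u-2\le1$, and

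$$p(c)=m+\deg u_1-1-\mathbf 1[u_1\in\{v_1,v_2\}].$$

Suppose the triangle is balanced. If $u_1\in\{v_1,v_2\}$, then $\deg u_1=2$ and $uvu_1$ is light. So $u_1$ is a leaf. Now $p(a)=\deg v_1-1$ and $p(b)=\deg v_2-1$, so $v_1,v_2$ have degree at most two. By claw-freeness, two of $u,v_1,v_2$ are adjacent. This again gives a light triangle. Hence no triangle of the second kind is balanced.

Distinct low wedges are therefore concentric exactly when they lie in a balanced triangle. This condition uses three variables. □

We can now derive $Z$ together with its center and arm relations. Vertices of degree at least two are the classes of concentric wedges. Such a vertex $u$ is an arm of $a$ exactly when $u\ne\kappa(a)$ and some neighbor of $a$ has center $u$.

Since $Z$ is connected and claw-free with at least five vertices, each vertex $v$ has at most one leaf neighbor. It has one exactly when some wedge centered at $v$ has only one non-leaf arm. Represent this leaf by a second tagged copy of the class of $v$. It is an arm of precisely those wedges. Finally, two vertices of $Z$ are adjacent when they are the center and an arm of some wedge.

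### B.3 Recovering ordered tuples

Let $r\ge7$, and choose $i\in\{3,4\}$ with $r-i$ even. Then $r-i\ge4$.

**Lemma 11.** *The structure $\mathbf K_{r-i}(G_i)$ is obtained from $G_r$ by a sequence of derivations.*

*Proof.* Repeating Appendix B.2 gives one structure containing $G_r,G_{r-2},\dots,G_i$ and all center and arm relations.

*Orienting the top level.* Let $Q$ be the set of vertices of $G_{r-2}$ whose center has degree at least three. It is nonempty. Each member has a concentric neighbor. It also has a non-concentric neighbor, because one of its arms is not a leaf. Let $\delta$ denote distance to $Q$ in $G_{r-2}$.

For a vertex of $G_r$ with center $z$, label each arm $z'$ by $\delta(z')$ and by a bit recording whether $z,z'$ are concentric. Call the vertex *oriented* if its two labels differ. Their lexicographic order then defines a first and a second arm.

Every edge $zz'$ of $G_{r-2}$ lies in an oriented wedge. Indeed, suppose $\delta(z)\le\delta(z')$. If $z\in Q$, choose a neighbor $z''$ of $z$ whose bit differs from that of $z'$. Otherwise choose a neighbor with $\delta(z'')=\delta(z)-1$. In both cases $z'zz''$ is oriented.

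*Naming ancestors.* A *name* is a definable function on the oriented vertices. The center and the two arms are names, and each has a companion name whose value is adjacent to its own.

Suppose $z,z'$ are adjacent named wedges. Then $\kappa(z)$ is named. So is the arm of $z$ on the edge shared with $z'$. It is their common arm if they are concentric, and it is $\kappa(z')$ otherwise. The other arm of $z$ is then named too, and each new name again has an adjacent companion. By induction, a fixed finite list of names gives all ancestors in $G_i$ of an oriented vertex.

*Covering connected sets.* A connected set of at most $s$ vertices, with $s\ge2$, is covered by at most $s-1$ edges that form a connected set in the line graph. Hence every connected set of at most $r-i$ vertices of $G_i$ consists of ancestors of one vertex of $G_{r-1}$. That vertex is an edge of $G_{r-2}$, so it lies in an oriented wedge.

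Use $(r-i)$-tuples of names as tags. A code is valid when its vertex is oriented and its values form a connected set. Equality and adjacency of values are definable by composition. This derives $\mathbf K_{r-i}(G_i)$. □

**Lemma 12.** *If $Z$ is connected with at least five vertices and $s\ge4$, then $\mathbf K_{s+1}(Z)$ is derived from $\mathbf K_s(L(Z))$.*

*Proof.* We use the odd-triangle criterion (van Rooij & Wilf, 1965). Three distinct pairwise meeting edges of $Z$ share a vertex exactly when a fourth edge meets an odd number of them. Indeed, any other edge meets zero or two sides of a triangle. An edge leaving the four vertices of a three-edge star meets one or three of its edges.

Adjacent entries $e,f$ of a tuple in $\mathbf K_s(L(Z))$ name two vertices: their common endpoint $v$, and the other endpoint $v'$ of $e$. Let $g$ be an entry of a second tuple.

- We have $v\in g$ exactly when $g\in\{e,f\}$ or $e,f,g$ satisfy the criterion. A third tuple can hold these three edges and a witness, so this is definable.
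- We have $v'\in g$ exactly when $g=e$, or $g$ meets $e$ and $v\notin g$.

A named vertex is determined by its incidences with its two naming edges, so equality is definable. Two distinct named vertices are adjacent when both lie in the first entry of some tuple.

Every connected set of at most $s+1$ vertices lies in a subtree with between two and $s$ edges. One tuple lists these edges and names all their endpoints. Use $(s+1)$-tuples of such names as tags, keeping the codes whose values are defined and connected. □

### B.4 Proof of Theorem 1

Let $r\ge7$. For ordinary $G,H$, Lemmas 7, 11 and 12 give

$$L^r(G)\equiv_kL^r(H)\ \Longrightarrow\ \mathbf K_r(G)\equiv_k\mathbf K_r(H).\tag{2}$$

For general graphs, we use the fact that $\equiv_k$-equivalent graphs have equally many components in each $\equiv_k$-class. To see this, let Duplicator's first bijection send $v$ to $v'$, and place all pebbles on this pair. Lying in the same component is definable. All later bijections therefore map the component of $v$ onto that of $v'$, so these components are equivalent. Each class of components thus covers equally many vertices in both graphs.

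Now suppose $G,H$ agree at depths $0$ and $r$. Paths, cycles and graphs with at most five vertices are identified by 3-WL. So the non-ordinary components of $G,H$ agree up to isomorphism. Cancel their iterates at depth $r$. The remaining components match, and they are the iterates of the ordinary components.

By (2) and Proposition 8, matched ordinary components have equal $\operatorname{Hom}^k_r$. Counts of connected patterns add over components of the target. Counts of other patterns are products of these, and a model of a pattern restricts to each of its components. This proves the first relation.

For the second, we use the history codes of Anonymous (2027, Lemma 41). A connected set of $s$ vertices in a line graph spans a connected set of at most $s+1$ root vertices. Hence, for $j\le r$, the root ancestors of a vertex of $L^j(G)$ can be listed by an element of $\mathbf K_{r+1}(G)$.

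Take as tags the complete binary trees of height $j$ with leaves labeled by tuple positions. Validity, equality and adjacency of the coded vertices unfold into Boolean combinations of root equalities and adjacencies. Thus $L^j(G)$ is derived from $\mathbf K_{r+1}(G)$. Apply Proposition 8 and Lemma 7. □

### B.5 A haven prevents counting

We use Roberson's (2022) form of the construction of Cai et al. (1992).

**Proposition 13.** *If $F$ has a $(k,r)$-haven, then $\operatorname{Hom}^k_r$ does not determine $\hom(F,\cdot)$.*

*Proof.* For $w\in V(F)$, define a graph $\Gamma_w$. Its vertices *over* $v$ are the pairs $(v,\alpha)$, where $\alpha$ assigns bits to the edges at $v$ and has sum $\mathbf 1[v=w]$ modulo two. Join $(u,\alpha)$ to $(v,\alpha')$ when $uv\in E(F)$ and $\alpha_{uv}=\alpha'_{uv}$. Define $\Gamma_0$ in the same way with all sums zero.

The graphs $\Gamma_0$ and $\Gamma_w$ coincide over $F-w$. Flipping the bits along a $w'$–$w$ path gives an isomorphism $\Gamma_{w'}\to\Gamma_w$ that is the identity over all vertices off the path.

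Fix $w_0\in h(\varnothing)$. The homomorphisms $F\to\Gamma_0$ projecting to a given endomorphism of $F$ are the solutions of a homogeneous linear system over $\mathbb F_2$. For $\Gamma_{w_0}$, the system has the same coefficient matrix, so it has no more solutions. For the identity endomorphism it has none, because summing the parity equations gives $0=1$. Hence $\hom(F,\Gamma_0)>\hom(F,\Gamma_{w_0})$.

It remains to win the game on $\mathbf K_r(\Gamma_0)$ and $\mathbf K_r(\Gamma_{w_0})$. Let $X_i$ be the projection to $F$ of the tuple under pebble $i$, or the empty set if that pebble is unused. Duplicator maintains:

- a vertex $w\in\bigcap_ih(Y_i)$, which lies outside $Y$;
- a projection-preserving isomorphism $\theta:\Gamma_w\to\Gamma_{w_0}$ that maps each pebbled tuple of $\Gamma_0$ to its partner.

These conditions make the pebbled map a partial isomorphism. Initially $w=w_0$.

Suppose pebble $i$ is lifted. For each connected $r$-tuple $x$ of $F$, replace $X_i$ by the entries of $x$, and choose $w'$ in the resulting intersection. Both $w$ and $w'$ lie in $h(Y_i)$. Flipping along a path inside this component turns $\theta$ into an isomorphism $\theta_x:\Gamma_{w'}\to\Gamma_{w_0}$ that agrees with $\theta$ over $Y_i$.

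Since $w'$ is not an entry of $x$, the map $\theta_x$ is a bijection between the connected tuples over $x$ in $\Gamma_0$ and in $\Gamma_{w_0}$. Duplicator plays the union of these bijections. If Spoiler chooses a tuple over $x$, the pair $w',\theta_x$ restores the conditions. Proposition 8 completes the proof. □

It follows that $\lambda_k(F)>r$. Since $S^k_{\le r-1}\preceq\operatorname{Hom}^k_r$, it also follows that $d_k(F)\ge r$. This is the first part of Theorem 3.

### B.6 Duality for coverage costs

A *coverage cost* on $F$ is a function

$$c(X)=\sum_Uy_U\,\mathbf 1[U\cap X\ne\varnothing],$$

where $U$ ranges over connected sets and $y_U\ge0$. The next proof adapts Mazoit's (2013) proof of treewidth duality. For cardinality, a duality with bounded adhesion is due to Diestel & Oum (2019).

**Lemma 14.** *Let $c$ be a coverage cost and let $a\le b$. Suppose every set of at most $kr$ vertices costs at most $a$ if it induces at most $k-1$ components, and at most $b$ if it induces at most $k$. Then $F$ has a $(k,r)$-haven, or a tree decomposition whose bags cost at most $b$ and whose adhesion sets cost at most $a$.*

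*Proof.* Assume there is no such decomposition.

A *partial decomposition* is a tree decomposition $(\beta_t)$ with the same bounds, except that some leaves are marked *open* and their bags may have any cost. Each open leaf must have a non-open neighbor. Its *flap* is the part of its bag outside that neighbor's bag.

Let $\mathcal C$ consist of the nonempty sets $C$ with $c(N(C))\le a$. Every nonempty flap belongs to $\mathcal C$, and by assumption every partial decomposition has one. Choose a minimal family $\mathcal B\subseteq\mathcal C$ that is closed upward in $\mathcal C$ and contains a flap of every partial decomposition.

*Step 1: any two members of $\mathcal B$ touch.* Suppose $C,D\in\mathcal B$ do not touch. We may take both to be inclusion-minimal in $\mathcal B$.

A *separation* is a pair $(A,B)$ covering $V(F)$ with no edge between $A\setminus B$ and $B\setminus A$. Choose one with $C\subseteq A\setminus B$ and $D\subseteq B\setminus A$ whose separator $S=A\cap B$ has minimum cost. The pair $(N[C],V(F)\setminus C)$ is a candidate, so $c(S)\le a$.

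By minimality of $\mathcal B$, some partial decomposition has $C$ as its only flap in $\mathcal B$. Shrink the bag of that leaf to $N[C]$, and root the tree there. Let $V_t$ be the union of the bags at and below $t$. The bags

$$\beta'_t=(\beta_t\cap B)\cup(V_t\cap S)$$

form a tree decomposition of $F[B]$ with root bag $S$.

We claim that no other bag, and no adhesion set, increases in cost. For a non-root node $t$, let $X$ be its old bag or its old adhesion set with its parent. Put $Z=V_t\setminus X$. Then $N(Z)\subseteq X$, and $X$ is replaced by

$$X'=(X\cap B)\cup(Z\cap S).$$

Since $C\cap V_t=\varnothing$, the separation $(A\setminus Z,\,B\cup V_t)$ is also a candidate. Its separator is

$$S'=(S\setminus Z)\cup(X\cap A),$$

so $c(S')\ge c(S)$.

We have $X'\cup S'\subseteq X\cup S$. Suppose a connected set $U$ meets both $X'$ and $S'$. If it missed $X$, it would meet both $Z$ and its complement while avoiding $N(Z)$. If it missed $S$, it would meet both $A$ and $B$ while avoiding their separator. So $U$ meets both $X$ and $S$. Summing over $U$ gives

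$$c(X')+c(S')\le c(X)+c(S),$$

and therefore $c(X')\le c(X)$.

The flap of each non-root open leaf only shrinks. By upward closure, it remains outside $\mathcal B$.

Do the same for $D$ with the two sides exchanged. Identify the two roots as one non-open node with bag $S$. The result is a partial decomposition of $F$ with no flap in $\mathcal B$, a contradiction.

*Step 2: defining the haven.* Suppose $c(X)\le a$. Take a star with central bag $X$ and an open leaf $N[K]$ for each component $K$ of $F-X$. This is a partial decomposition, so some component belongs to $\mathcal B$. By Step 1 it is unique. Call it $h(X)$.

*Step 3: the intersection property.* Let $X_1,\dots,X_k$ be $r$-cops. Any component of $F-Y$ that belongs to $\mathcal B$ touches every $h(Y_i)$, and hence lies in all of them. If $Y$ induces at most $k-1$ components, then $h(Y)$ is such a component.

Otherwise the cops are nonempty and disjoint. If $X_i\not\subseteq h(Y_i)$ for some $i$, then $X_i$ lies in another component of $F-Y_i$. So $h(Y_i)$ is itself a component of $F-Y$ in $\mathcal B$.

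It remains to consider the case $X_i\subseteq h(Y_i)$ for all $i$. A component of $F-Y$ with a neighbor in every cop lies in every $h(Y_i)$. If no such component exists, each component has its neighborhood inside some $Y_i$. The star centered at $Y$ is then a partial decomposition, and one of its flaps belongs to $\mathcal B$. □

### B.7 A cost that counts clusters

We prove the second part of Theorem 3. Suppose $F$ has no $(k,r)$-haven. Lemma 14 with $c(X)=|X|$ and $a=b=kr$ gives $\operatorname{tw}(F)<kr$. So (R4) provides random partitions $\mathcal P_j$ with $\eta=O(\log(kr))$.

*The cost.* Choose the least $J\ge0$ such that

$$\varepsilon:=\frac{\eta kr(J+1)}{2^{J+1}-1}<1.$$

Then $2^J=O(kr\log^2(kr))$. Weighting scales as in probabilistic tree embeddings (Bartal, 1996), define

$$c(X)=\frac1{2^{J+1}-1}\sum_{j=0}^J2^j\,\mathbb E\big[\text{number of parts of }\mathcal P_j\text{ meeting }X\big].$$

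This is a coverage cost.

Suppose $|X|\le kr$ and $X$ induces $m$ components. The number of parts meeting $X$ is at most $m$ plus the number of cut edges in a spanning forest of $F[X]$. Its expectation is at most $m+\eta kr2^{-j}$. Hence $c(X)\le m+\varepsilon$.

Apply Lemma 14 with $a=k-1+\varepsilon$ and $b=k+\varepsilon$. We obtain a tree decomposition $(\beta_t)$ whose bags cost less than $k+1$ and whose adhesion sets cost less than $k$.

*Rounding.* Put $M=(k+1)2^{J+2}$. We claim that if $m\le k$ and $c(X)<m+1$, then $X$ lies in a set of at most $M$ vertices inducing at most $m$ components.

Let $N_0=X$. Let $N_{j+1}$ be a maximal subset of $N_j$ with pairwise distances at least $2^{j+1}$. The points of $N_j$ always lie in different parts of $\mathcal P_j$, so

$$\sum_{j=0}^J2^j|N_j|\le(2^{J+1}-1)\,c(X).$$

Since $|N_j|\ge|N_J|$, this gives $|N_J|\le m$. Join each point of $N_j$ to $N_{j+1}$ by a path of length less than $2^{j+1}$. The union of $N_J$ and these paths contains $X$ and has at most $m$ components. Its size is at most $|N_J|+\sum_{j<J}2^{j+1}|N_j|\le M$. This proves the claim.

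*Building the model.* For each node $t$, choose $W_t\supseteq\beta_t$ with at most $M$ vertices and at most $k$ components. While two components are within distance $M$, join them by a shortest path. At the end $|W_t|\le kM$, and distinct components are more than $M$ apart.

Create a vertex $p$ of $P$ for each component of $W_t$ that meets $\beta_t$, and let $B_p$ be their intersection. Make the vertices created at $t$ a clique $Q_t$.

For a tree edge $tu$, the adhesion set $X$ lies in a set with at most $M$ vertices and at most $k-1$ components. Let $Z$ be one of these components that meets $X$. Its diameter is less than $M$. So $Z\cap X$ lies in a single $B_p$ with $p\in Q_t$, and in a single $B_q$ with $q\in Q_u$. Add the edge $pq$.

The added edges give (M1), and the cliques give (M2). To bound the treewidth of $P$, use the sets $Q_t$ as bags. If $p_1q_1,\dots,p_mq_m$ are the edges added for $tu$, insert between $Q_t$ and $Q_u$ the bags

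$$\{q_1,\dots,q_i,p_i,\dots,p_m\},\qquad 1\le i\le m.$$

Each has at most $m+1\le k$ elements. Therefore $\lambda_k(F)\le kM=O(k^3r\log^2(kr))$. □

### B.8 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* The first inequality follows from Theorem 1. For the second, we use the product argument of Curticapean et al. (2017) and Seppelt (2024).

By Theorem 1, $\operatorname{Hom}^k_{d+1}$ determines $f$. Suppose $G,H$ agree on this invariant. Then so do the categorical products $G\times K$ and $H\times K$, for every graph $K$. Hence

$$\sum_F\alpha_F\big(\hom(F,G)-\hom(F,H)\big)\hom(F,K)=0\quad\text{for all }K.$$

By (R3), each difference vanishes. Thus $\operatorname{Hom}^k_{d+1}$ determines the count of every $F$ in the sum. By Proposition 13, none of these graphs has a $(k,d+1)$-haven. Apply Theorem 3. □

*Proof of Corollary 4.* The upper bound follows from Theorem 1, (1) and (R2). For the lower bound, $S^k_{\le r}$ determines the count of $K_{kr}$. This clique has a $(kr-1,1)$-haven, so $(kr-1)$-WL does not determine its count. □

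*Proof of Corollary 5.* Theorem 1 and Proposition 8 give $\mathbf K_r(G)\equiv_k\mathbf K_r(H)$. Every ball of radius $2\rho$ has at most $r$ vertices. The tuples that list exactly this ball around their first entry are definable.

Represent a code $(\tau,x)$ by such a tuple around $x_1$, tagged with $\tau$ and the positions of the entries of $x$. Equalities and adjacencies among the entries of two such tuples determine the marked subgraph in the definition of locality. So $\Phi(G)$ is derived from $\mathbf K_r(G)$, and Lemma 7 applies. □

*Proof of Corollary 6.* Suppose $H$ has the same signature as $G$. Then $H$ is connected and has the same order, and $\mathbf K_r^+(G)\equiv_k\mathbf K_r^+(H)$.

In a model of $G$ of width $\lambda_k(G)$, replace each $B_p$ by $N[B_p]$, which is an $r$-cluster. The new set $R_v$ is the union of the old sets $R_u$ for $u\in N[v]$, and is connected by (M1) and (M2). We obtain a $(k,r)$-model in which each closed neighborhood lies in one cluster.

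Form $\mathbf P$ as in Proposition 8. Add to $\mathbf K_r^+$ the definable unary predicates "$x_i\ne x_j$" and "$x_i$ has degree $s$". Give each $p$ the predicates satisfied by $b^p$.

The expanded $\mathbf P$ maps to the expanded structure for $G$. By (R2), it also maps to the one for $H$. This gives a homomorphism $G\to H$ that preserves degrees and is injective on each closed neighborhood, and hence a covering map. Since $H$ is connected and has the same order as $G$, it is an isomorphism. □
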